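# WHICH DEVIATION PENALTIES ADMIT DETERMINISTIC OPTIMAL POLICIES?

Claude

*Autonomous unpublished manuscript*

We consider finite Markov decision processes in which the mean reward is penalized by the expected value of $f(\text{reward}-\text{mean})$, where $f$ is continuous and $f(0)=0$. Under the long-run average and the discount normalized criteria, every process has a deterministic optimal policy if and only if $f$ is linear, or $f''(x)=\kappa e^{cx}$ with $\kappa>0$ and $c\ge-\kappa/2$. Every other penalty fails in a four-state process. Under the average criterion it also makes the best deterministic policy NP-hard to approximate within some fixed additive error. Under the stagewise criterion only the nonnegative multiples of the variance survive, and every other penalty can force randomization over arbitrarily many actions. For even, positive penalties we find the exact cost of not randomizing under the average and the stagewise criteria.

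## 1. Deviation-penalized MDPs—Introduction

A finite Markov decision process (MDP) with an expected average or discounted reward can be controlled optimally without tossing coins. Filar, Kallenberg and Lee [6] showed that this remains true when a multiple of the long-run variance, or of the discount normalized variance, is subtracted from the reward. In their §3 they also consider an arbitrary penalty function $f$ of the deviation from the mean, and they pass to the variance by truncating its Taylor series.

One may ask what this truncation buys. A decision-maker may care more about shortfalls than about windfalls, or more about large deviations than a square does. Which functions $f$ can be used without losing deterministic optimal policies?

Earlier work gives sufficient conditions and particular counterexamples. Baykal-Gürsoy and Ross [2] allow a general function of the reward and its long-run mean. In communicating MDPs they obtain nearly optimal randomized policies, and optimal pure policies for a specific function. Huang and Kallenberg [11] unify the known mean-variance models through a class of objectives that depend on two linear functions of the state-action frequencies. Baier, Piribauer and Starke [1] study the mean absolute deviation and the semivariance of the total reward, for which randomization can be needed. We know of no necessary and sufficient condition on $f$.

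Our answer involves the functions

$$\varphi_c(x)=\frac{e^{cx}-1-cx}{c^2}\quad(c\ne0),\qquad \varphi_0(x)=\frac{x^2}{2},$$

known in statistics as linex losses [17]. The penalties that preserve deterministic optimality are exactly those in

$$\mathcal F=\{bx\mid b\in\mathbb R\}\ \cup\ \{bx+\kappa\varphi_c(x)\mid b\in\mathbb R,\ \kappa>0,\ \kappa+2c\ge0\}.\tag{1.1}$$

Sufficiency for $c\ge0$ falls within the framework of [11]. The members with $c<0$ are the ones that stress shortfalls. They qualify only if the penalty is strong enough, namely if $\kappa\ge2|c|$.

In §2 we define the criteria and two small test models. In §3 we prove, for a wider class of criteria and without differentiability, that deterministic optimality forces dependence on just two linear functions of the frequencies. This is a converse to the two-function form used in [11]. In §4 we derive (1.1) for the long-run, the discount normalized and the present value criteria.

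In §5 we show that, under the long-run criterion, $\mathcal F$ also separates polynomial-time approximation from NP-hardness. In §6 we turn to the stagewise criterion of [6], where the exponential penalties drop out. In §7 we measure what is lost by not randomizing when the penalty is even and positive.

Some ingredients come from static decision theory. The one-period criterion has the form of the disappointment model of Loomes and Sugden [12], and the link between quasiconvexity and the refusal to randomize is classical (see Machina [13]). Savage [15] singled out the square among losses $f(r-z)$ whose expectation is always minimized at the mean. That property implies deterministic optimality but, as (1.1) shows, is not necessary for it. Quadratic and linear-plus-exponential functions also arise, from a different requirement, among the one-switch utilities of Bell [3].

## 2. The penalized criteria and two test models

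An MDP has a finite state space, finite action sets, arbitrary real rewards $r_{ia}$, transition probabilities $p_{iaj}$ and an initial distribution $\beta$. The state, action and reward at stage $t$ are $X_t$, $Y_t$ and $R_t$. Let $C$ be the set of all policies. As in [6], a policy is *deterministic* if it is nonrandomized and stationary, and $C(D)$ is the set of such policies. Define

$$x^\alpha_{ia}(\pi)=(1-\alpha)\sum_{t\ge1}\alpha^{t-1}P_\pi(X_t=i,Y_t=a),\qquad 0<\alpha<1,$$

$$x^1_{ia}(\pi)=\lim_{T\to\infty}\frac1T\sum_{t=1}^TP_\pi(X_t=i,Y_t=a).$$

Let $C_1$ be the set of policies for which these limits exist, and put $C_\alpha=C$ for $\alpha<1$. We shall rely on the following known result.

**THEOREM 2.1** (Derman [4], Hordijk and Kallenberg [9]; see Theorems 2.1 and 4.1 of [6]). *For each $\alpha\in(0,1]$, the set $\{x^\alpha(\pi)\mid\pi\in C_\alpha\}$ is the convex hull of the finite set $\{x^\alpha(\pi)\mid\pi\in C(D)\}$.*

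A *law* is a probability distribution on $\mathbb R$. Its support is finite, except in Lemma 4.1 and Corollary 4.2, where bounded support is allowed. For two laws $\nu^0,\nu^1$ we write $\nu^s=(1-s)\nu^0+s\nu^1$. A function $J$ of laws is *quasiconvex* if always $J(\nu^s)\le\max\{J(\nu^0),J(\nu^1)\}$ for $0\le s\le1$.

A *penalty* is a continuous function $f:\mathbb R\to\mathbb R$ with $f(0)=0$. For a law $\mu$ with mean $m(\mu)$ put

$$D_f(\mu)=\int f(r-m(\mu))\,d\mu(r),\qquad J_f(\mu)=m(\mu)-D_f(\mu).$$

Adding a linear function to $f$ changes neither quantity. Until §7 the weight of the penalty is absorbed in $f$.

Let $\mu_\alpha(\pi)$ be the law that gives mass $x^\alpha_{ia}(\pi)$ to each reward $r_{ia}$. We consider the problems

$$\max_{\pi\in C_\alpha}J(\mu_\alpha(\pi)),\qquad 0<\alpha\le1,\tag{2.1}$$

mainly with $J=J_f$. If $f(x)=\lambda x^2$, then $\alpha=1$ gives problem (2.8) of [6], and $\alpha<1$ gives its problem (4.1) multiplied by $1-\alpha$.

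By Theorem 2.1 the maximum is attained whenever $J$ is continuous. If $J$ is quasiconvex, and in particular if it is linear, a deterministic policy attains it.

**REMARK 2.1.** For $J=J_f$, a mixture of two deterministic policies always suffices. Indeed, $J_f$ is affine once the mean is fixed at its optimal value. The best weights on $C(D)$ then solve a linear program with two equality constraints, and a basic solution has at most two positive weights. The question is when one policy is enough.

Our first test model is the *lottery model* for $\nu^0,\nu^1$. It starts in a state with reward $0$ and two actions. Action $a\in\{0,1\}$ leads, with probability $\nu^a(\{r\})$, to an absorbing state with reward $r$. If action 1 is taken with probability $s$, then $\nu^s$ is both the long-run law and the law of every $R_t$ with $t\ge2$. Hence, for $\alpha=1$, deterministic optimality in all MDPs is equivalent to quasiconvexity of a continuous $J$.

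For example, take the semivariance, $f(x)=\min(x,0)^2$. Let $\nu^0$ be a sure reward of $0$, and let $\nu^1$ pay $0$ or $4$ with equal probabilities. Both deterministic policies have value $0$, whereas $s=1/4$ gives $9/32$.

The second model works for every $\alpha$. A *four-state model* is an MDP with four states and strictly positive transition probabilities, in which one state has two actions and the others have one. We identify laws on a set $S=\{r_1,\dots,r_4\}$ with probability vectors. We call $J$ *locally quasiconvex* if, for every four-point set $S$, each strictly positive law on $S$ has a convex neighborhood, among the laws on $S$, on which $J$ is quasiconvex.

**LEMMA 2.1.** *Fix $\alpha\in(0,1]$. If (2.1) has a deterministic optimal policy in every four-state model, then $J$ is locally quasiconvex.*

**PROOF.** Let $\mu^*$ be strictly positive on $S$. For all $\nu$ in a small convex neighborhood $O$ of $\mu^*$, the vector

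$$q(\nu)=\mu^*+\frac{\nu-\mu^*}{\alpha\nu_1}$$

is a strictly positive probability vector. Given $\nu^0,\nu^1\in O$, let state $j$ pay $r_j$ and put $\beta=\mu^*$. States 2, 3 and 4 have transition vector $\mu^*$. The two actions of state 1 have transition vectors $q(\nu^0)$ and $q(\nu^1)$.

Consider a stationary policy whose transition vector in state 1 is $q$. Its state frequencies form the unique probability vector $x$ with

$$x=\mu^*+\alpha x_1(q-\mu^*).$$

If action 1 is taken with probability $s\nu^1_1/\nu^s_1$, then $x=\nu^s$ solves this equation. So every $\nu^s$ is attained, and the two deterministic policies attain $\nu^0$ and $\nu^1$. ∎

## 3. Reduction to two moments

In this section we allow criteria of the form

$$J(\mu)=U\Big(m(\mu),\ \int h(r,m(\mu))\,d\mu(r)\Big),\tag{3.1}$$

where $h$ and $U$ are continuous on $\mathbb R^2$ and $U$ is strictly decreasing in its second argument. Thus the penalty may depend on the reward and the mean separately, and the trade-off need not be additive.

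Among laws with a fixed mean, the level sets of (3.1) are flat. The next lemma will show that quasiconvexity makes these flats parallel. It is a nonsmooth version of the classical fact that a developable surface whose rulings are parallel to a fixed plane is a cylinder.

**LEMMA 3.1.** *Let $I$ be an open interval and $\delta>0$. If $G(m,u)=g_0(m)+u\,g_1(m)$ is convex on $I\times[-\delta,\delta]$, then $g_1$ is constant.*

**PROOF.** The function $g_0=G(\cdot,0)$ is convex. Let $g_0'$ be its right derivative. The point $(m,0)$ is the midpoint of $(m+\varepsilon,\pm\delta)$ and $(m-\varepsilon,\mp\delta)$. Using both choices of sign, we get

$$\delta\,|g_1(m+\varepsilon)-g_1(m-\varepsilon)|\le g_0(m+\varepsilon)+g_0(m-\varepsilon)-2g_0(m)\le\varepsilon\,[g_0'(m+\varepsilon)-g_0'(m-\varepsilon)].$$

Divide $[s,t]\subset I$ into intervals of length $2\varepsilon$ and add these inequalities. The result is

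$$\delta\,|g_1(t)-g_1(s)|\le\varepsilon\,[g_0'(t)-g_0'(s)].$$

Now let $\varepsilon\to0$. ∎

**THEOREM 3.1.** *Let $J$ be as in (3.1), and suppose that $h(\cdot,m)$ is not affine for any $m$. If $J$ is locally quasiconvex, then*

$$h(r,m)=\gamma_2(m)\varphi(r)+\gamma_1(m)r+\gamma_0(m),\tag{3.2}$$

*where $\varphi=h(\cdot,0)$, the functions $\gamma_i$ are continuous, and $\gamma_2>0$.*

**PROOF.** *Step 1: four points.* Let $S$ be a four-point set. Let $Z$ be the two-dimensional space of signed measures on $S$ whose total mass and first moment vanish. Write $h_m(\zeta)=\int h(r,m)\,d\zeta(r)$. Suppose that $\min S<m_0<\max S$ and that $h_{m_0}$ does not vanish identically on $Z$. We claim that the kernel of $h_m$ in $Z$ is the same for all $m$ near $m_0$.

Choose a basis $\zeta,\eta$ of $Z$ with $h_{m_0}(\zeta)=0$ and $h_{m_0}(\eta)=1$. Choose a signed measure $\xi$ on $S$ with mass $0$ and first moment $1$, and a strictly positive law $\mu^*$ on $S$ with mean $m_0$. The laws near $\mu^*$ have affine coordinates $(m,u,v)$ given by

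$$\mu=\mu^*+(m-m_0)\xi+u\zeta+v\eta,$$

and $m$ is the mean of $\mu$. In these coordinates

$$\int h(r,m)\,d\mu=H(m)+u\,h_m(\zeta)+v\,h_m(\eta),$$

where $H$ is continuous.

Put $\ell=J(\mu^*)$. Since $U$ is continuous and strictly decreasing in its second argument, for $m$ near $m_0$ there is a unique $d(m)$ with $U(m,d(m))=\ell$, and $d(m)\to H(m_0)$ as $m\to m_0$. Also $h_m(\eta)>0$ for such $m$. Hence $J(\mu)\le\ell$ if and only if

$$v\ \ge\ G(m,u):=\frac{d(m)-H(m)}{h_m(\eta)}-u\,\frac{h_m(\zeta)}{h_m(\eta)}.$$

We have $G(m,u)\to0$ as $(m,u)\to(m_0,0)$. So, over a small rectangle around $(m_0,0)$, the graph of $G$ lies in a convex neighborhood of $\mu^*$ on which $J$ is quasiconvex. On this graph $J=\ell$. A convex combination of two of its points therefore has $J\le\ell$, and so lies on or above the graph. Thus $G$ is convex on the rectangle.

By Lemma 3.1 the ratio $h_m(\zeta)/h_m(\eta)$ is constant near $m_0$, and it vanishes at $m_0$. This proves the claim.

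*Step 2: all points.* Fix $m_0$. Choose $r_1<m_0<r_3$ so that $h(\cdot,m_0)$ is not affine on $[r_1,r_3]$. Let $\bar h(\cdot,m)$ be $h(\cdot,m)$ minus its affine interpolant at $r_1$ and $r_3$. There are a point $r_2\in(r_1,r_3)$ and an open interval $I\subset(r_1,r_3)$ containing $m_0$ such that $\bar h(r_2,m)\ne0$ for all $m\in I$.

For any further point $r$, take $S=\{r_1,r_2,r_3,r\}$. Use the masses at $r_2$ and $r$ as coordinates on $Z$. Then $h_m$ has coefficients $\bar h(r_2,m)$ and $\bar h(r,m)$. By Step 1 the ratio $\bar h(r,m)/\bar h(r_2,m)$ is locally constant in $m\in I$, hence constant on $I$. This is trivially true for $r\in\{r_1,r_2,r_3\}$ as well.

So, modulo affine functions, $h(\cdot,m)$ is a nonzero multiple of $h(\cdot,m_0)$ for all $m\in I$. Since $\mathbb R$ is connected, (3.2) holds with $\gamma_2$ nowhere zero. Evaluating (3.2) at three points on which $\varphi$ is not affine shows that the $\gamma_i$ are continuous. Finally $\gamma_2(0)=1$, so $\gamma_2>0$. ∎

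**COROLLARY 3.1.** *Let $J$ be as in (3.1), with $h(\cdot,m)$ not affine for any $m$, and let $\alpha=1$. Every MDP has a deterministic optimal policy if and only if (3.2) holds and*

$$(m,y)\mapsto U\big(m,\ \gamma_2(m)y+\gamma_1(m)m+\gamma_0(m)\big)$$

*is quasiconvex on the convex hull of the graph of $\varphi$.*

**PROOF.** Deterministic optimality is equivalent to quasiconvexity of $J$, which implies (3.2). Under (3.2), $J$ is the displayed function composed with the affine map $\mu\mapsto(m(\mu),\int\varphi\,d\mu)$. The range of this map is the stated convex hull. ∎

We return to penalties of the deviation. If $\mu$ has mean $m$ and $y=\int\varphi_c\,d\mu$, a direct calculation gives

$$D_{\varphi_c}(\mu)=e^{-cm}\big(y-\varphi_c(m)\big).\tag{3.3}$$

**COROLLARY 3.2.** *Let $f$ be a penalty and fix $\alpha\in(0,1]$. The following are equivalent.*

(i) *For some $U$ as in (3.1), problem (2.1) with $J=U(m,D_f)$ has a deterministic optimal policy in every four-state model.*

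(ii) *$f(x)=bx+\kappa\varphi_c(x)$ for some real $b,\kappa,c$.*

**PROOF.** Assume (i). We may suppose that $f$ is not linear. Lemma 2.1 and Theorem 3.1, with $h(r,m)=f(r-m)$, give

$$f''(\cdot-m)=\gamma_2(m)f''$$

in the sense of distributions. Since $f''\ne0$, we have $\gamma_2(m+m')=\gamma_2(m)\gamma_2(m')$. By continuity $\gamma_2(m)=e^{-cm}$ for some $c$. The distribution $e^{-cx}f''$ is then translation invariant, hence a constant $\kappa$. This is (ii).

Conversely, for linear $f$ take $U(m,d)=m-d$. Otherwise take $U(m,d)=-\kappa\varphi_c(m)-e^{cm}d$. By (3.3) the criterion becomes $-\kappa\int\varphi_c\,d\mu$, which is linear in $\mu$. ∎

**REMARK 3.1.** For $p\ge1$ and $p\ne2$, no trade-off between the mean and the $p$th absolute central moment can therefore preserve deterministic optimality. The same holds for the semivariance. For $c<0$, the quantity $m-|c|^{-1}\log(1+c^2D_{\varphi_c})$ is the exponential certainty equivalent, which Howard and Matheson [10] apply to the total reward. So the only deviation measures left are the variance and those underlying exponential utility.

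## 4. The long-run, discount normalized and present value problems

We now find the parameters that work for the additive criterion $J_f$. Let $f=bx+\kappa\varphi_c$ with $\kappa\ne0$. For a level $\ell$ define

$$G_\ell(m)=\varphi_c(m)+e^{cm}(m-\ell)/\kappa.$$

With $(m,y)$ as in (3.3), we have

$$J_f(\mu)-\ell=\kappa e^{-cm}\big(G_\ell(m)-y\big),\tag{4.1}$$

$$\kappa G_\ell''(m)=e^{cm}\big[\kappa+2c+c^2(m-\ell)\big].\tag{4.2}$$

The following lemma reduces the penalized problem to an ordinary one with rewards $\theta r-\varphi_c(r)$. Its error term is needed in §5.

**LEMMA 4.1.** *Let $\kappa>0$ and $\kappa+2c\ge0$. Let $\mu^*$ have moments $(m^*,y^*)$, and put $\ell=J_f(\mu^*)$ and $\theta=G_\ell'(m^*)$. If $\delta\ge0$ and the moments of $\mu$ satisfy $y-\theta m\le y^*-\theta m^*+\delta$, then*

$$J_f(\mu)\ge\ell-\kappa(e^{-c\ell}+e^{-cm})\,\delta.$$

**PROOF.** Since $\varphi_c\ge0$, we have $m^*\ge\ell$. By (4.1), $y^*=G_\ell(m^*)$. By (4.2), $G_\ell$ is convex on $[\ell,\infty)$. Its tangent $L$ at $m^*$ therefore satisfies $L\le G_\ell$ on that interval, and $\theta\ge G_\ell'(\ell)$. The hypothesis says that $y\le L(m)+\delta$.

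If $m\ge\ell$, the assertion follows from (4.1). If $m<\ell$, then

$$L(m)\le G_\ell(\ell)+G_\ell'(\ell)(m-\ell)=\varphi_c(\ell)+\varphi_c'(\ell)(m-\ell)-\frac{e^{c\ell}(\ell-m)}{\kappa}.$$

The first two terms on the right sum to at most $\varphi_c(m)$. Together with Jensen's inequality this gives

$$0\le y-\varphi_c(m)\le\delta-e^{c\ell}(\ell-m)/\kappa.$$

Hence $\ell-m\le\kappa e^{-c\ell}\delta$ and $y-\varphi_c(m)\le\delta$. Substitute these bounds in $J_f(\mu)=m-\kappa e^{-cm}(y-\varphi_c(m))$. ∎

**THEOREM 4.1.** *Let $f$ be a penalty and fix $\alpha\in(0,1]$. For problem (2.1) with $J=J_f$, the following are equivalent.*

(i) *Every MDP has a deterministic optimal policy.*

(ii) *Every four-state model has a deterministic optimal policy.*

(iii) *$f\in\mathcal F$.*

**PROOF.** Assume (iii). The linear case is Theorem 2.1. Otherwise let $\mu^*$ be the law of an optimal policy and take $\theta$ from Lemma 4.1. By Theorem 2.1 some deterministic policy minimizes the linear function $y-\theta m$. By the lemma with $\delta=0$, that policy is optimal. Thus (iii) implies (i), which implies (ii).

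Assume (ii), with $f$ not linear. By Corollary 3.2, $f=bx+\kappa\varphi_c$ with $\kappa\ne0$. Let $\mu^*$ be a strictly positive law on four points. Write $m^*$ for its mean, $\ell=J_f(\mu^*)$ and $D=D_{\varphi_c}(\mu^*)$, so that $m^*-\ell=\kappa D$.

Suppose that $\kappa G_\ell''(m^*)<0$. Since $\varphi_c$ is strictly convex, the affine map $\mu\mapsto(m,y)$ is open at $\mu^*$. So every neighborhood of $\mu^*$ contains two laws whose moments are distinct points of the curve $y=G_\ell(m)$. By (4.1) both have value $\ell$, while their midpoint has a greater value if the neighborhood is small. This contradicts Lemma 2.1.

By (4.2) we conclude that

$$\kappa+2c+\kappa c^2D\ge0.\tag{4.3}$$

Dilating $\mu^*$ about its mean, we can give $D$ any positive value. If $\kappa<0$, then (4.3) fails for large $D$, and for all $D$ when $c=0$. Hence $\kappa>0$, and letting $D\to0$ gives $\kappa+2c\ge0$. ∎

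**COROLLARY 4.1.** (i) *A nonlinear penalty $f$ satisfies $\lambda f\in\mathcal F$ for all $\lambda>0$ if and only if $f=bx+\kappa\varphi_c$ with $\kappa>0$ and $c\ge0$.*

(ii) *The only even members of $\mathcal F$ are the nonnegative multiples of $x^2$.*

(iii) *If $f\in\mathcal F$ and $J_f$ respects first-order stochastic dominance, then $f$ is linear.*

**PROOF.** Parts (i) and (ii) are read off from (1.1). For (iii), let $f$ be nonlinear and let $\mu$ pay $0$ or $2z$ with equal probabilities. Since $\varphi_c(z)+\varphi_c(-z)\ge z^2$, we have $J_f(\mu)\le z-\kappa z^2/2$. For $z>2/\kappa$ this is worse than a sure reward of $0$. ∎

The same family governs the penalty on the present value, the first of the three discounted measures in [6]. Here policies must be allowed to use the history.

**COROLLARY 4.2.** *Fix $\alpha\in(0,1)$, and evaluate a policy by applying $J_f$ to the law of $Q=\sum_t\alpha^{t-1}R_t$. Every MDP has a nonrandomized, possibly history-dependent, optimal policy if and only if $f\in\mathcal F$.*

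**PROOF.** If $f\notin\mathcal F$, then $J_f$ is not quasiconvex, by Theorems 2.1 and 4.1. The lottery model for a violating pair of laws, with its rewards multiplied by $(1-\alpha)/\alpha$, is a counterexample.

Let $f\in\mathcal F$. A randomized policy may draw in advance its action after each of the countably many histories. So its law of $Q$ is an average of the laws given by nonrandomized policies. For any $\theta$, one of these has no greater value of $E[\varphi_c(Q)-\theta Q]$. By Lemma 4.1, or directly if $f$ is linear, each policy is therefore matched by a nonrandomized one.

The nonrandomized policies form a compact product of finite sets. The criterion is continuous on this product, because the first $T$ rewards determine $Q$ up to $O(\alpha^T)$. Hence one of them is optimal. ∎

## 5. Computing a good deterministic policy

A decision-maker with $f\notin\mathcal F$ may still insist on a deterministic policy. We show that this is computationally costly. In this section $\alpha=1$ and $f$ is fixed. For $\rho,\varepsilon>0$, let $\mathrm{APP}(f,\rho,\varepsilon)$ be the following task:

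> Given an MDP with rational data and $|r_{ia}|\le\rho$, find a deterministic policy whose value $J_f$ is within $\varepsilon$ of the maximum over $C(D)$.

Hardness of deterministic policies under explicit constraints is known from Feinberg [5], who uses Hamiltonian cycles. Here there is no constraint and the error is a constant. We use instead the theorem of Fortune, Hopcroft and Wyllie [7] that it is NP-complete to decide whether a directed graph has a simple cycle through two given vertices.

**THEOREM 5.1.** (i) *If $f\in\mathcal F$, then $\mathrm{APP}(f,\rho,\varepsilon)$ is solvable in polynomial time for all fixed $\rho,\varepsilon>0$.*

(ii) *If $f$ is any other penalty, then $\mathrm{APP}(f,\rho,\varepsilon)$ is NP-hard for some $\rho,\varepsilon>0$.*

**PROOF.** (i) A deterministic optimal policy of an ordinary average reward MDP can be found in polynomial time by linear programming [8]. This settles the linear case.

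In the nonlinear case, the numbers $m$, $\ell$ and $\theta$ of Lemma 4.1 lie in bounded intervals that depend only on $f$ and $\rho$. Fix a small $\delta>0$, a finite rational $\delta$-net for the range of $\theta$, and a rational polynomial $\tilde\varphi$ within $\delta$ of $\varphi_c$ on $[-\rho,\rho]$. For each $\theta'$ in the net, solve the ordinary MDP with rewards $\theta'r-\tilde\varphi(r)$.

By Lemma 4.1, one of the resulting policies is within $O(\delta)$ of the optimum, with a constant depending only on $f$ and $\rho$. The frequencies of each can be computed exactly, and its value to within $\delta$, in polynomial time. Return the best.

(ii) Since $J_f$ is not quasiconvex, there are $\nu^0,\nu^1$ and $s\in(0,1)$ with

$$\ell:=\max\{J_f(\nu^0),J_f(\nu^1)\}<J_f(\nu^s)=:\ell+4\varepsilon.$$

By continuity we may take the atoms, their probabilities and $s$ to be rational. Fix a rational $r_0\le\ell$, and let $\rho$ bound $|r_0|$ and the absolute values of the atoms.

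Take a directed graph with $n$ vertices and two distinct marked vertices $v_0,v_1$. After adding loops, every vertex has an outgoing arc. For an integer $M$ chosen below, put $L_0=(1-s)Mn$ and $L_1=sMn$.

The MDP starts at $v_0$. Each vertex is a state with reward $r_0$, and its actions are its outgoing arcs. An arc leads to its head, unless the head is a marked vertex $v_a$. In that case it leads, with probability $\nu^a(\{r\})$, to a waiting state $(a,r)$. This state pays $r$, moves to $v_a$ with probability $1/L_a$, and otherwise stays put.

A deterministic policy selects one arc at each vertex, so the sequence of vertices visited eventually repeats a simple cycle $\sigma$. By the renewal-reward theorem, the long-run law is proportional to

$$|\sigma|\,\delta_{r_0}+\sum_{a:\ v_a\in\sigma}L_a\nu^a,$$

where $\delta_{r_0}$ is the unit mass at $r_0$. If $\sigma$ contains no marked vertex, the value is $r_0\le\ell$. Otherwise the law is within $O(1/M)$ of $\nu^0$, $\nu^1$ or $\nu^s$, according as $\sigma$ contains only $v_0$, only $v_1$, or both.

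Choose $M$, independently of the graph, so that $L_0,L_1\ge1$ and these errors change $J_f$ by at most $\varepsilon$. A cycle through both marked vertices then has value at least $\ell+3\varepsilon$. Every other cycle has value at most $\ell+\varepsilon$. If a cycle through both exists, some deterministic policy follows it from $v_0$, and so every solution of $\mathrm{APP}(f,\rho,\varepsilon)$ exhibits such a cycle. ∎

## 6. The stagewise penalized MDP

Fix $\alpha\in(0,1)$, and let $\mu^{(t)}(\pi)$ be the law of $R_t$. We consider

$$\max_{\pi\in C}\ \sum_{t\ge1}\alpha^{t-1}J_f(\mu^{(t)}(\pi)).\tag{6.1}$$

This is the problem that §3 of [6] replaces by its quadratic approximation. Even for the variance, stationary policies need not be optimal [6, Remark 5.2], so we ask for nonrandomized Markov policies.

The answer differs from that of §4 in two ways. The exponential penalties are lost, and there is no analogue of the bound of two policies in Remark 2.1. The positive half uses the familiar device of freezing the mean (see, for instance, Xia and Ma [16]).

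**THEOREM 6.1.** (i) *If $f(x)=bx+\kappa x^2/2$ with $\kappa\ge0$, then (6.1) has a nonrandomized Markov optimal policy in every MDP.*

(ii) *For every other penalty and every $k\ge2$, there is an MDP with a single initial state in which every optimal policy takes each of $k$ actions with probability $1/k$ at the first stage.*

**PROOF.** (i) Given $\pi$, put $z_t=E_\pi R_t$. The discounted problem with the bounded, time-dependent rewards $r_{ia}-\kappa(r_{ia}-z_t)^2/2$ has a nonrandomized Markov optimal policy $\pi'$. The value of $\pi$ in that problem equals its value in (6.1). The value of $\pi'$ in that problem is at most its value in (6.1), since a variance never exceeds the second moment about $z_t$. So $\pi'$ is at least as good as $\pi$ in (6.1). The objective is continuous on the compact set of nonrandomized Markov policies, and hence one of them is optimal.

(ii) Here $f$ is not linear. We first show that $J_f$ is not convex. If it were, Theorems 2.1 and 4.1 would give $f=bx+\kappa\varphi_c$ with $\kappa>0$. Then $m-\kappa e^{-cm}(y-\varphi_c(m))$ would be convex on an open rectangle of attainable pairs $(m,y)$. This function is affine in $y$, so Lemma 3.1 would force $c=0$, which is case (i).

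Choose $\nu^0,\nu^1$ so that $\psi(s)=J_f(\nu^s)$ rises above its chord somewhere on $[0,1]$. For all $\theta$ near the slope of the chord, the maximizers of $\psi(s)-\theta s$ lie in $(0,1)$. The maximum value is a convex function of $\theta$, so it is differentiable at one such $\theta$. For this $\theta$ the maximizer $s^*$ is unique.

We also need two laws $\omega^0,\omega^1$ with mean zero and

$$\Delta:=J_f(\omega^1)-J_f(\omega^0)\ne0.$$

They exist. Otherwise $\int f\,d\omega=0$ for all two-point laws $\omega$ with mean zero. This would give $f(x)/x=f(-x')/(-x')$ for all $x,x'>0$, and $f$ would be linear.

The MDP starts in a state with reward $0$ and actions $1,\dots,k$. No other state offers a choice. Later states record the first action $a$, the stage and the current reward, so we may prescribe the following laws.

- At stage $j+1$, for $j=1,\dots,k$, the reward has law $\nu^s$ with $s=s^*+\varepsilon(\mathbf 1_{\{a=j\}}-1/k)$.
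- At stage $k+2$ it has law $\omega^w$ with $w=w_a=\tfrac12-\varepsilon\theta\alpha^{a-k-1}/\Delta$.
- After that the process is absorbed with reward $0$.

For small $\varepsilon>0$, all these mixing weights lie in $[0,1]$.

Let the first action have distribution $(q_1,\dots,q_k)$, and put $s_j=s^*+\varepsilon(q_j-1/k)$. The law of $R_{j+1}$ is $\nu^{s_j}$. Since $J_f$ is affine on laws with mean zero, the objective equals, up to constants independent of $q$,

$$\sum_{j=1}^k\alpha^j\psi(s_j)+\alpha^{k+1}\Delta\sum_{a=1}^kq_aw_a=\text{const}+\sum_{j=1}^k\alpha^j\big[\psi(s_j)-\theta s_j\big].$$

This is maximal exactly when every $s_j$ equals $s^*$, that is, when every $q_j$ equals $1/k$. ∎

## 7. The cost of not randomizing

Let the penalty $f$ be even, with $f(x)>0$ for $x\ne0$. Define its *re-centering constant*

$$K_f=\sup_{\mu\ne\delta_0}\frac{D_f(\mu)}{\int f\,d\mu}\in[1,\infty].$$

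We treat two criteria together.

- For the long-run criterion, $\Phi(\pi)$ and $V_f(\pi)$ denote $m$ and $D_f$ evaluated at $\mu_1(\pi)$, for $\pi\in C_1$. A *pure* policy is a deterministic one.
- For the stagewise criterion, they denote the discounted sums of $m$ and $D_f$ evaluated at $\mu^{(t)}(\pi)$. A *pure* policy is a nonrandomized Markov one.

**THEOREM 7.1.** *For either criterion and any real $K\ge1$, the following statement holds if and only if $K\ge K_f$. In every MDP, for every $\lambda>0$ and every policy $\pi$, some pure policy $\pi'$ satisfies*

$$\Phi(\pi')-\frac{\lambda}{K}V_f(\pi')\ \ge\ \Phi(\pi)-\lambda V_f(\pi).\tag{7.1}$$

**PROOF.** Let $K\ge K_f$. Since $D_f$ is translation invariant,

$$D_f(\mu)\le K\int f(r-z)\,d\mu(r)\quad\text{for all }\mu\text{ and }z.\tag{7.2}$$

Take $z=\Phi(\pi)$ in the long-run case, and $z=E_\pi R_t$ at stage $t$ in the stagewise case. Let $\pi'$ be a pure optimal policy for the ordinary problem with rewards $r_{ia}-\lambda f(r_{ia}-z)$. In that problem the value of $\pi$ is the right side of (7.1). By (7.2), the value of $\pi'$ is at most the left side.

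Now let $K<K_f$. Choose $\nu^0$ with $D_f(\nu^0)>K\int f\,d\nu^0$, and let $\nu^1$ be its reflection in the origin. Use the lottery model. In the stagewise case all quantities below carry the common factor $\alpha/(1-\alpha)$.

A fair coin gives mean $0$ and deviation $\int f\,d\nu^0$. Each pure policy has mean $\pm m(\nu^0)$ and deviation $D_f(\nu^0)$. So (7.1) fails for large $\lambda$. ∎

**REMARK 7.1.** For $f(x)=|x|^p$ the constant is known. It equals $2$ for $p=1$. For $p>1$ (see Pinelis [14]),

$$K_f=\max_{0\le s\le1}\big(s^{p-1}+(1-s)^{p-1}\big)\big(s^{1/(p-1)}+(1-s)^{1/(p-1)}\big)^{p-1}.$$

Thus the exact cost of not randomizing is a factor of $2$ for the mean absolute deviation, $1$ for the variance, and $(17+7\sqrt7)/27\approx1.316$ for the third absolute central moment.

**REMARK 7.2.** For the semivariance no finite $K$ satisfies (7.1). In the example of §2, replace the prize $4$ by $z\ge4K$ and take $\lambda=1$. The left side of (7.1) is $0$ for one pure policy and $z/2-z^2/(8K)\le0$ for the other. Choosing the lottery with probability $1/z$ makes the right side at least $1/4$.
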